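# Random Recurrent Spiking Networks are Barely Stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Araya, Datres and Kutyniok showed that flipping a fraction $\nu$ of the input bits changes the label of a random feedforward spiking network with probability at most a power of $\nu$, up to factors polynomial in the latency and logarithmic in the width. They proposed extending this to non-feedforward networks. We determine how far it extends. After adding Gaussian recurrent weights of any positive strength, the probability is at least of order $1/\log\log(1/\nu)$ at some latency $\mathcal O(\log\log(1/\nu))$. This holds even for a single flipped bit. For weak recurrence we prove a matching upper bound at all latencies up to a power of the width. Hence the Fourier weight above degree $k$, at the worst latency, is $\Theta(1/\log\log k)$. For strong recurrence, stability uniformly in the latency fails altogether.

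## 1 Introduction

Spiking neural networks (SNNs) compute by exchanging binary events over a number of time steps, called the latency. On binary data an SNN classifier is a Boolean function, so its robustness can be measured by its noise sensitivity and by the decay of its Fourier spectrum.

Araya, Datres and Kutyniok (2025) developed this approach for random feedforward networks of integrate-and-fire (IF) neurons. For width $n$, depth $L$ and latency $T$, they bound the probability that flipping a fraction $\nu=\mathcal O(n^{-1/2})$ of the bits changes the label by
$$\mathcal O\big(T^4\,\nu^{2^{-(2L+1)}}\log^{3/2}n\big). \tag{1}$$
They deduce *spectral simplicity*: the Fourier weight above degree $\sqrt{n\log n}$ is polynomially small in $n$. The first future direction they list includes an extension to non-feedforward SNNs.

Two effects compete in a recurrent network. Each time step acts like another layer and amplifies perturbations. On the other hand, the classifier reads only spike counts, and counting averages errors out. The layer-by-layer Markov chain behind (1) is also unavailable, because the same weights act at every step.

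We resolve this competition in the smallest recurrent extension of their model, a single layer with lateral connections of strength $g$.

**Contributions.**

- For every $g>0$, the sensitivity at latency $T$ is $\nu^{2^{-T}}$ up to factors polynomial in $T$ (Theorem 1).
- For every $g>0$, it is at least of order $1/\log\log(1/\nu)$ at some latency $\mathcal O(\log\log(1/\nu))$. For small $g$, no latency up to $n^{1/40}$ gives a larger order (Theorem 2). This is our main result.
- For large $g$, every fixed noise level changes the label of a wide network with probability bounded below by an absolute constant, once the latency is large (Theorem 3).
- We derive the corresponding bounds on the Fourier spectrum (Corollary 1).

### 1.1 Related works

**Stability of random networks.** The closest work is Araya et al. (2025), whose neuron, initialization and readout we keep. They build on Jonasson, Steif and Zetterqvist (2023), who showed that random sign networks become noise sensitive as the depth grows. Both use independent weights in each layer.

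**Chaos in recurrent networks.** Sompolinsky, Crisanti and Sommers (1988) predicted a transition to chaos in rate networks. For binary neurons, van Vreeswijk and Sompolinsky (1998) found that a disagreement of size $d$ produces one of size $\sqrt d$. Keup et al. (2021) and Bauer et al. (2026) study the consequences for classification and for neural representations. This square-root law is the mechanism behind Theorem 1. These works use physics mean-field calculations. To our knowledge, neither rigorous bounds for recurrent spike-count classifiers nor the rate $1/\log\log(1/\nu)$ have appeared before.

**Methods.** We handle reused weights by Gaussian conditioning (Bolthausen, 2014) followed by a uniform law of large numbers, in the spirit of Li and Wei (2022). General finite-width couplings such as that of Reeves (2025) assume Lipschitz updates, which excludes spikes. The view of an IF neuron as a quantizer is standard (see Moser and Lunglmayr, 2023). Our small-ball estimate combines the chaining argument of Talagrand (1993) with a variation inequality from ergodic theory.

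### 1.2 Notation

We write $d_H$ for the Hamming distance and set $\operatorname{sign}(0)=1$ and $\operatorname{cl}(a)=\min\{1,\max\{0,a\}\}$. For $v\in\mathbb R^n$, let $\|v\|_n^2=\frac1n\sum_iv_i^2$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. Unless called absolute, the constants $c,C>0$ and the meaning of "$n$ large" may depend on the parameters $g,\theta$ below, and on nothing else.

## 2 The recurrent discrete-time IF model

**Definition 1 (recurrent sign IF network).** Fix a threshold $\theta>0$, a gain $g\ge0$ and matrices $W,J\in\mathbb R^{n\times n}$. On input $x\in\{-1,1\}^n$, the potentials and spikes start from $\mathbf u_0=0$, $\mathbf s_0=-\mathbf 1$ and follow
$$
\mathbf u_t=\mathbf u_{t-1}+Wx+gJ\mathbf s_{t-1}-\tfrac\theta2(\mathbf s_{t-1}+\mathbf 1),\qquad \mathbf s_t=\operatorname{sign}(\mathbf u_t-\theta\mathbf 1).
$$

Let $\mathbf N_t=\frac12\sum_{k=1}^t(\mathbf s_k+\mathbf 1)$ be the vector of spike counts. The first two neurons are the outputs, and the classifier with latency $T$ is
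$$f_T(x)=\operatorname{sign}(\mathbf N_{T,1}-\mathbf N_{T,2}).$$
For $g=0$ this is the one-layer binary classifier of Araya et al., with ties given to the first class.

**Assumptions.** The entries of $W$ and $J$ are independent $\mathcal N(0,1/n)$. As in the spectral result of Araya et al., inputs are static and there is no leak.

## 3 Noise sensitivity and Fourier tails

**Noise sensitivity.** For inputs with $d_H(x,y)=\nu n$, put
$$\pi_T(\nu)=\mathbb P_{W,J}[f_T(x)\ne f_T(y)].$$
This depends on $x,y$ only through $\nu$, since the same is true of the law of $(Wx,Wy)$. The expected noise sensitivity $\mathbf{ENS}_\nu(f_T)$ is the corresponding probability when each bit is flipped independently with probability $\nu$.

**Spectral concentration.** Expand $f_T(x)=\sum_{A\subseteq[n]}\hat f_T(A)\prod_{i\in A}x_i$ and let
$$\mathbf{Tail}_T(k)=\mathbb E\sum_{|A|>k}\hat f_T(A)^2 .$$
For $k\ge2$,
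$$\pi_T(\nu)-k\nu\ \le\ \mathbf{Tail}_T(k)\ \le\ 3\,\mathbf{ENS}_{1/k}(f_T). \tag{2}$$
The right inequality is Proposition 3.3 of O'Donnell (2014). For the left one, flip a uniform set $B$ of $\nu n$ coordinates of a uniform input. The label changes with probability $\sum_A\hat f_T(A)^2\,\mathbb P[|A\cap B|\text{ is odd}]$, and the last probability is at most $\min\{1,\nu|A|\}$.

## 4 Noise sensitivity of recurrent SNN classifiers

For comparison, take $g=0$. Each count is then a monotone function of one Gaussian. Replacing the two Gaussians one at a time gives $\pi_T(\nu)\le4\sqrt\nu$ for every $T$ and $\nu\le1/2$.

**Short latency.** With recurrence, the exponent halves at each step.

**Theorem 1.** *Let $g,\theta>0$, let $n$ be large and let $1/n\le\nu\le1/2$. Then*
$$\pi_T(\nu)\le CT^4\nu^{2^{-T}}\quad\text{for } T\le n^{1/40},\qquad\quad \pi_T(\nu)\ge(2T)^{-C}\nu^{2^{-T}}\quad\text{for } T\le n^{c}.$$

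*Proof sketch.* We compare the population with a *probe*, an extra neuron that listens to the network but does not feed back. The probe receives a Gaussian input. If its two inputs differ by a small amount $\delta$, its two counts differ with probability about $\delta$. The inputs at the next step then differ by about $\sqrt\delta$. The full proof is in Appendix C.1.

**The worst latency.** The quantity $\nu^{2^{-T}}$ reaches constant order at
$$\tau(\nu)=\lceil\log_2\log_2(2/\nu)\rceil .$$
Theorem 1 does not determine the sensitivity at this time, and its upper bound is vacuous afterwards.

**Theorem 2.** *Let $g,\theta>0$, let $n$ be large and let $1/n\le\nu\le1/2$.*

*(a) For every integer $m$ with $\tau(\nu)\le m\le n^c$,*
$$\frac1m\sum_{T=m+1}^{2m}\pi_T(\nu)\ge\frac cm .$$
*In particular, $\pi_T(\nu)\ge c/\tau(\nu)$ for some $T\le2\tau(\nu)$.*

*(b) There is $g_0(\theta)>0$ such that, if $g\le g_0(\theta)$, then $\pi_T(\nu)\le C/\tau(\nu)$ for all $T\le n^{1/40}$.*

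*Proof sketch.* For (a) we must remove the polynomial losses in Theorem 1. We show that, on average over $T$, the probe has a constant probability of acting as an exact quantizer of its cumulative input. Two such neurons are nearly tied with probability of order $1/T$. After time $\tau(\nu)$ the perturbation is large enough to reverse their order.

For (b) we show that the label at time $m$ agrees with the label at any given later time, except with probability $C/m$. We then apply Theorem 1 at $m\approx\tau(\nu)/2$. See Appendices C.2 and C.3.

**Remarks.** One flipped bit changes the label with probability at least $c/\log\log n$, at some latency $\mathcal O(\log\log n)$. So no bound of the form $\operatorname{poly}(T,\log n)\,\nu^{c}$, such as (1), holds for any $g>0$. The proof of (a) produces a strict reversal of the two counts, so it does not depend on how ties are broken.

**Strong recurrence.** Part (b) cannot be extended to all gains.

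**Theorem 3.** *There are absolute constants $c_*,C_*>0$ with the following property. If $g\ge C_*(1+\theta^2)$ and $\nu_n\to\nu\in(0,1/2]$, then*
$$\liminf_{n\to\infty}\pi_T(\nu_n)\ge c_*\qquad\text{for every } T\ge C/\nu .$$

*Proof sketch.* In the wide limit, a small perturbation above a fixed cutoff doubles in relative size whenever time doubles. By the triangle inequality, halving $\nu$ at most halves the perturbation. Alternating these two steps reaches every $\nu$ without going below the cutoff. See Appendix C.4.

These theorems give the following spectral bounds, proved in Appendix C.5.

**Corollary 1.** *Let $g,\theta>0$. In (a) and (b), let $n$ be large and $C\le k\le n/\log n$.*

*(a) For some $T\le3\log_2\log_2k$, we have $\mathbf{Tail}_T(k)\ge c/\log\log k$.*

*(b) If $g\le g_0(\theta)$, then the maxima of $\mathbf{Tail}_T(k)$ and of $\mathbf{ENS}_{1/k}(f_T)$ over $T\le n^{1/40}$ are both $\Theta(1/\log\log k)$.*

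*(c) If $g\ge C_*(1+\theta^2)$, then $\liminf_n\mathbf{Tail}_T(k)\ge c_*/2$ for all fixed $k\ge2$ and $T\ge Ck$.*

**Remarks.** Consider the degree needed to capture all but $\epsilon$ of the expected spectrum of a wide network, at every latency. It is $\mathcal O(\epsilon^{-2})$ for $g=0$ and $\exp\exp\Theta(1/\epsilon)$ for $0<g\le g_0$. For large $g$ and small $\epsilon$, no such degree exists. Part (a) also shows that weight of order $1/\log\log n$ can lie above degree $n/\log n$.

## 5 Conclusion

For weak recurrence, the stability of random SNNs survives, but its rate drops from a power of $\nu$ to $1/\log\log(1/\nu)$. No positive gain gives a better rate, and large gains give no rate uniformly in the latency.

Like those of Araya et al., our bounds are averages over the weights. Theorems 1 and 2 hold at finite width, whereas Theorem 3 takes the wide limit first.

**Future directions.**

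- Decide whether a single critical gain separates the regimes of Theorem 2(b) and Theorem 3.
- Decide whether the latency $C/\nu$ in Theorem 3 can be lowered to $\mathcal O(\tau(\nu))$.
- Treat leaky neurons and a separate readout layer.

## A Known results in probability

The constants in this appendix are absolute.

**Fact 1** (relative deviations; Boucheron et al., 2005, Theorem 5.1). Let $\hat\mu$ be the empirical measure of $n$ independent samples from $\mu$. Suppose that a class of sets cuts out at most $\Pi$ subsets from any $2n$ points. With probability at least $1-1/n$, every set $A$ in the class satisfies
$$\big(\sqrt{\hat\mu(A)}-\sqrt{\mu(A)}\big)^2\le4\log(8n\Pi)/n.$$

**Fact 2** (variation inequality; Jones et al., 1998, Theorem B; see also Le Merdy and Xu, 2011, Theorem 3.1). For a real sequence $(v_t)_{t\in\mathbb Z}$, let $A_\ell v(t)=\frac1\ell\sum_{k=t-\ell+1}^tv_k$. Then
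$$\sum_t\ \sup_{\ell_0<\ell_1<\cdots}\ \sum_i|A_{\ell_{i+1}}v(t)-A_{\ell_i}v(t)|^3\le C\sum_t|v_t|^3 .$$

**Fact 3** (Gaussian inequalities). Let $(\xi_1,\dots,\xi_p)$ be centered Gaussian.

(a) *Šidák.* $\mathbb P[|\xi_i|\le b_i\text{ for all }i]\ge\prod_i\mathbb P[|\xi_i|\le b_i]$.

(b) *Sudakov minoration and concentration.* If $\|\xi_i\|\le1$ and $\|\xi_i-\xi_j\|\ge b$ for $i\ne j$, then $\mathbb E\max_i\xi_i\ge cb\sqrt{\log p}$. Moreover $\mathbb P[\max_i\xi_i\le\mathbb E\max_i\xi_i-u]\le e^{-u^2/2}$ for $u>0$.

(c) *Sheppard.* $\mathbb E[\operatorname{sign}\xi_1\operatorname{sign}\xi_2]=1-2\varphi/\pi$, where $\varphi$ is the angle between $\xi_1,\xi_2\neq0$ in $L^2$.

(d) *Slepian comparison* (Joag-Dev et al., 1983). Let $(U,V)$ and $(\tilde U,\tilde V)$ be centered Gaussian vectors with $U\overset d=\tilde U$, $V\overset d=\tilde V$ and $\mathbb EU_iV_j\le\mathbb E\tilde U_i\tilde V_j$ for all $i,j$. If $F_1,F_2$ are smooth, bounded and coordinatewise nondecreasing, with bounded derivatives, then
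$$\mathbb EF_1(U)F_2(V)\le\mathbb EF_1(\tilde U)F_2(\tilde V).$$
By mollification, this extends to bounded nondecreasing functions that are almost surely continuous at $U$ and $V$.

## B Technical lemmas

Call the cumulative input $S_t$ of a neuron its *drive*, with $S_0=0$. Its potential is $S_t-\theta N_{t-1}$, so its count obeys
$$N_0=0,\qquad N_t=N_{t-1}+\mathbf 1\{S_t\ge\theta(N_{t-1}+1)\}. \tag{3}$$

**Lemma 1.** *(a) $N_t$ is nondecreasing in each $S_s$.*

*(b) $\ \min_{0\le s\le t}\{S_s+\theta(t-s)\}-\theta<\theta N_t\le\max_{0\le s\le t}S_s$.*

*(c) If $0\le S_t-S_s\le\theta(t-s)$ for all $0\le s<t$, then $N_t=\lfloor S_t/\theta\rfloor$.*

*(d) If $S_s=\theta(as+\xi_s)$ and $\gamma=\operatorname{dist}(a,\{0,1\})$, then*
$$|N_t-t\operatorname{cl}(a)|\le R_t:=1+\max_{0\le s\le t}\big(|\xi_s|-\gamma\min\{s,t-s\}\big).$$

*Proof.* (a) Use induction on $t$. A count that is strictly ahead cannot be overtaken in one step. If two counts are equal, the larger drive fires whenever the smaller one does.

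(b) If $s\le t$ is the last spike time, or $0$ if there is none, then $\theta N_t=\theta N_s\le S_s$. If $s\le t$ is the last time without a spike, or $0$ if there is none, then $S_s<\theta(N_s+1)$ and $N_t=N_s+t-s$.

(c) Both extrema in (b) equal $S_t$.

(d) For $0\le a\le1$, part (b) gives
$$\min_s\{\xi_s+(1-a)(t-s)\}-1<N_t-at\le\max_s\{\xi_s-a(t-s)\}.$$
For $a<0$ it gives $0\le N_t\le\max_s(\xi_s-\gamma s)$. For $a>1$ it gives $0\ge N_t-t>\min_s(\xi_s+\gamma s)-1$. ∎

**The probe.** Fix $x,y$ with $d_H(x,y)=\nu n$ and $1/n\le\nu\le1/2$. Primes refer to the input $y$. Put
$$\mathbf X_t=\mathbf s_0+\dots+\mathbf s_{t-1}=2\mathbf N_{t-1}-t\mathbf 1.$$
A *probe* has fresh independent weights $w,j\sim\mathcal N(0,I_n/n)$ and drives
$$S_t=t\,w^\top x+g\,j^\top\mathbf X_t,\qquad S'_t=t\,w^\top y+g\,j^\top\mathbf X'_t.$$
Its counts $N_t,N'_t$ are given by (3). We write $\mathsf P$, $\mathsf E$ and $\|\cdot\|$ for probability, expectation and $L^2$ norm over $(w,j)$, with the network held fixed. We write $\mathsf P_2$ for two independent probes.

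Let $h=w^\top(x+y)/2$. Then
$$S_t=th+\sum_{k\le t}I_k,\qquad S'_t=th+\sum_{k\le t}I'_k,$$
where $(I,I')$ is centered Gaussian and independent of $h$, with $\|I_k\|,\|I'_k\|\le b:=\sqrt{1+g^2}$. Since $h\sim\mathcal N(0,1-\nu)$, its density is at most $1$ everywhere and at least $c$ on $[-2\theta,2\theta]$. The difference $D_t=S_t-S'_t$ does not involve $h$, and
$$\|D_t\|^2=4\nu t^2+4g^2\|\mathbf N_{t-1}-\mathbf N'_{t-1}\|_n^2. \tag{4}$$

Set $H=\lfloor n^{1/40}\rfloor$ and $\varepsilon=n^{-2/5}$.

**Lemma 2.** *For $n$ large there is an event $\mathcal E$ with $\mathbb P[\mathcal E]\ge1-1/n$ such that the following hold for all $s,t\le H$.*

*(a) Let $\hat p$ be the empirical law of $(N_s,N_t,N'_s,N'_t)$ over the $n$ neurons, and $p$ its law for the probe. On $\mathcal E$ we have $\|\sqrt{\hat p}-\sqrt p\|_{\ell^2}\le\varepsilon$. Hence every function $F$ of these four counts satisfies*
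$$\big|\|F\|_n-\|F\|\big|\le\varepsilon\max|F|.$$

*(b) Let $\mathcal B$ be a property of the four counts of two neurons that fails whenever the two neurons have the same counts. Its probability for neurons $1$ and $2$ satisfies*
$$\tfrac12\,\mathbb E\big[\mathbf 1_{\mathcal E}\mathsf P_2[\mathcal B]\big]-4\varepsilon^2\le\mathbb P[\mathcal B]\le4\,\mathbb E\big[\mathbf 1_{\mathcal E}\mathsf P_2[\mathcal B]\big]+18\varepsilon^2 .$$

*Proof.* (a) The two runs multiply $J$ by $\mathbf s_0,\mathbf s_1,\mathbf s'_1,\dots,\mathbf s_{H-1},\mathbf s'_{H-1}$. Orthonormalize these vectors in this order to get $e_1,\dots,e_{2H-1}$. If a vector lies in the span of the earlier $e_k$, choose the next one by a fixed rule.

Each $e_k$ is determined by $W,Je_1,\dots,Je_{k-1}$. By induction, given these data, $J$ acts on the orthogonal complement of $e_1,\dots,e_{k-1}$ as a fresh Gaussian matrix. So the vectors $\sqrt nJe_k$ are independent standard Gaussians, independent of $W$.

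Use them, together with the standardized vectors $W(x+y)$ and $W(x-y)$, as the columns of a matrix. Its rows $Z_1,\dots,Z_n$ are independent $\mathcal N(0,I_{2H+1})$. The drives of neuron $i$ are $\Lambda Z_i$, for a random matrix $\Lambda\in\mathbb R^{2H\times(2H+1)}$ common to all neurons. The drives of the probe are $\Lambda Z$, with the same $\Lambda$ and a fresh standard Gaussian $Z$.

Since $\Lambda$ depends on the $Z_i$, we take a bound that is uniform over all matrices. By (3), the counts at a point $z$ are determined by the comparisons $\Lambda_rz\ge\theta k$, for rows $\Lambda_r$ and $k\le H$. By Sauer's lemma, each row produces at most $(2nH+1)^{2H+1}$ patterns of comparisons on $2n$ points. Consider the class of sets on which the four counts take prescribed values, as $\Lambda$, $s$, $t$ and the values vary. It has $\log\Pi\le CH^2\log n$. Summing Fact 1 over the at most $(H+1)^4$ values gives
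$$\|\sqrt{\hat p}-\sqrt p\|_{\ell^2}^2\le CH^6\log n/n\le\varepsilon^2.$$
The claim about $F$ is the triangle inequality for $F\sqrt{\hat p}$ and $F\sqrt p$.

(b) The neurons are exchangeable, so $\mathbb P[\mathcal B]=\frac n{n-1}\mathbb E\,\hat p^{\otimes2}(\mathcal B)$. On $\mathcal E$, part (a) gives $|\hat p^{\otimes2}(\mathcal B)^{1/2}-p^{\otimes2}(\mathcal B)^{1/2}|\le2\varepsilon$. Now use $(u+v)^2\le2u^2+2v^2$ and $1/n\le\varepsilon^2$. ∎

Let $\mathcal Q_t$ be the event that $|A_\ell I(t)|\le\theta/8$ and $|A_\ell I'(t)|\le\theta/8$ for all $1\le\ell\le t$. Put $q_t=\mathsf P[\mathcal Q_t]$.

**Lemma 3.** *For every realization of the network and all $t,T\ge1$,*
$$\log(1/q_t)\le C\log(2t),\qquad\sum_{t\le T}\log(1/q_t)\le CT .$$

*Proof.* Let $V_t$ be the maximum of $\sum_i\|A_{\ell_{i+1}}I(t)-A_{\ell_i}I(t)\|^3$ over increasing sequences in $[t]$. Define $V'_t$ likewise.

The averages have norm at most $b$, and $\|A_{\ell+1}I(t)-A_\ell I(t)\|\le2b/(\ell+1)$. Hence $V_t\le8b^3\log t$. Next apply Fact 2 to $(I_k\mathbf 1\{1\le k\le T\})_k$ and take expectations. For a centered Gaussian $\xi$, the moment $\mathsf E|\xi|^3$ is a fixed multiple of $\|\xi\|^3$, so $\sum_{t\le T}V_t\le CT$. The same bounds hold for $V'_t$. It therefore suffices to prove
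$$\log(1/q_t)\le CM,\qquad M:=2+(V_t+V'_t)/b^3 .$$

Scan each of the two sequences of averages, and open a new center whenever the distance to the last center exceeds $b2^{-i}$. This gives a $b2^{-i}$-net with at most $M8^i$ points. At level $0$ use the net $\{0\}$. Link each point of level $i\ge1$ to a point of level $i-1$ within distance $b2^{1-i}$. Every average belongs to all sufficiently fine nets, so it is a sum of links, one from each level.

Thus $\mathcal Q_t$ holds if each link of level $i$ has absolute value at most $2^{-i/2}\theta/24$. By Fact 3(a),
$$\log(1/q_t)\le M\sum_{i\ge1}8^i\log\frac1{\mathbb P[|\mathcal N(0,1)|\le2^{i/2}\theta/(48b)]}\le CM.\qquad∎$$

Let $\mathcal L_1=\{1\}$ and $\mathcal L_t=\mathbb Z\cap[t/3,2t/3]$ for $t\ge2$, so that $|\mathcal L_t|\ge t/4$. Let $\delta_t=\min\{\|D_t\|,1\}$.

**Lemma 4.** *For $k\in\mathcal L_t$,*
$$\mathsf P[N_t=k>N'_t]\ge c\,q_t^2\delta_t/t,\qquad\mathsf P[N_t=k\le N'_t]\ge c\,q_t/t .$$
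*The same holds with $N_t$ and $N'_t$ exchanged.*

*Proof.* Suppose that $\mathcal Q_t$ holds and $S_t\in[\theta k,\theta k+\theta/6)$. If $t\ge2$, then $S_t/t\in[\theta/4,3\theta/4]$, so $h\in[\theta/8,7\theta/8]$. Lemma 1(c) then applies to both drives. Hence $N_t=k$, and $N'_t\ge k$ if and only if $S'_t\ge\theta k$. For $t=1$ this conclusion is immediate from (3). In both cases $|h|\le2\theta$.

We have $\mathsf P[|D_t|<q_t\|D_t\|/2]\le q_t/2$. The event $\mathcal Q_t$ is invariant under $(I,I')\mapsto-(I,I')$, so
$$\mathsf P[\mathcal Q_t,\ D_t\ge q_t\delta_t/2]\ge q_t/4,\qquad\mathsf P[\mathcal Q_t,\ D_t\le0]\ge q_t/2 .$$
Condition on $(I,I')$. On the first event, $N_t=k>N'_t$ whenever $0\le S_t-\theta k<\min\{D_t,\theta/6\}$. This has probability at least $cq_t\delta_t/t$ over $h$. On the second event, $N_t=k\le N'_t$ whenever $0\le S_t-\theta k<\theta/6$. This has probability at least $c/t$. ∎

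## C Proofs of the main results

All finite-width estimates for probes are made on $\mathcal E$.

### C.1 Proof of Theorem 1

*Upper bound.* Let $d_t=\max_{s\le t}\|D_s\|$, so that $d_1=2\sqrt\nu$. If $N_t\ne N'_t$, then $\theta k$ lies between $S_s$ and $S'_s$ for some $1\le k\le s\le t$. Integrating over $h$, each such event has probability at most $\mathsf E|D_s|/s$. Therefore
$$\mathsf P[N_t\ne N'_t]\le td_t .$$
By (4) and Lemma 2(a), for $t<T$,
$$d_{t+1}\le2T\sqrt\nu+2gT\big(\sqrt{Td_t}+\varepsilon\big)\le(2+4g)T^{3/2}\sqrt{d_t}.$$
Here we used $\sqrt{d_t}\ge\nu^{1/4}\ge\max\{\sqrt\nu,\varepsilon\}$. Induction gives $d_T\le(2+4g)^2T^3\nu^{2^{-T}}$. The label computed by two probes changes with probability at most $2Td_T$. Lemma 2(b) and $\varepsilon^2\le\sqrt\nu$ finish the proof.

*Lower bound.* By Lemma 3 we can choose the exponent $c$ so that $q_t\ge n^{-1/10}$ for $t\le2n^c\le H$. By (4), $\delta_t\ge\sqrt\nu\ge n^{-1/2}$. Hence $\varepsilon\le n^{-1/20}q_t\sqrt{\delta_t}$ in this range.

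Summing Lemma 4 over $k$ gives $\mathsf P[N_t\ne N'_t]\ge cq_t^2\delta_t$. Apply Lemma 2(a) to the indicator of this event and use (4). This gives $\delta_{t+1}\ge cq_t\sqrt{\delta_t}$. Iterating,
$$\log\frac1{\delta_T}\le2^{-T}\log\frac1\nu+C+\sum_{t<T}2^{t+1-T}\log\frac1{q_t}. \tag{5}$$

Suppose that the first probe has $N_T=k>N'_T$ and the second has $N_T=k\le N'_T$. Then the label is $+1$ on $x$ and $-1$ on $y$. These events are disjoint for different $k$. By Lemma 4, Lemma 3 and (5), their union has probability at least
$$cq_T^3\delta_T/T\ge(2T)^{-C}\nu^{2^{-T}}.$$
After decreasing the exponent $c$, the right side is at least $n^{-3/5}$ for $T\le n^c$. This dominates $\varepsilon^2$, so Lemma 2(b) gives the claim. ∎

### C.2 Proof of Theorem 2(a)

Suppose that the first probe has $N_T=k>N'_T$ and the second has $N'_T=k>N_T$. Then the first wins strictly on $x$ and the second wins strictly on $y$. By Lemma 4, this happens for some $k$ with probability at least $cq_T^4\delta_T^2/T$.

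Since $m\ge\tau(\nu)$, we have $2^{-m}\log(1/\nu)\le1$. Summing (5) and using the second bound of Lemma 3,
$$\sum_{T=m+1}^{2m}\log\frac1{q_T^4\delta_T^2}\le Cm+8\sum_{t\le2m}\log\frac1{q_t}\le Cm .$$
By Jensen's inequality, $\frac1m\sum_{T=m+1}^{2m}q_T^4\delta_T^2\ge c$ everywhere on $\mathcal E$. Average Lemma 2(b) over $T$ and use $\varepsilon^2=o(1/m)$. ∎

### C.3 Proof of Theorem 2(b)

We show that the label settles, in the sense that
$$\mathbb P[f_m(x)\ne f_T(x)]\le C/m\qquad(1\le m\le T\le H). \tag{6}$$
For a given $T$, let $r=2\mathbf N_T/T-\mathbf 1$. Write the drive of the probe as $S_t=\theta(at+\xi_t)$, where $\xi_0=0$ and
$$a=\frac{w^\top x+g\,j^\top r}\theta,\qquad\xi_t=\frac{2g}\theta\,j^\top\Big(\mathbf N_{t-1}-\frac tT\mathbf N_T\Big). \tag{7}$$
Given $j$, the drift $a$ has density at most $\theta$.

*Step 1: bounded fluctuations give bounded errors.* Suppose that $\|\xi_s\|\le1$ for all $s\le t$. Let
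$$\Xi=\max_{s\le t}\frac{|\xi_s|}{(1+\min\{s,t-s\})^{1/4}}.$$
Bounding the maximum of the eighth powers by their sum shows that $\mathsf E\,\Xi^8$ is at most an absolute constant. The error in Lemma 1(d) satisfies
$$R_t\le1+\Xi+\sup_{u\ge0}(\Xi u^{1/4}-\gamma u)\le1+\Xi+\Xi^{4/3}\gamma^{-1/3}.$$
Since $\mathsf E[\gamma^{-2/3}\mid j]\le1+12\theta$, we obtain $\|R_t\|\le C_1$, where $C_1$ depends only on $\theta$.

*Step 2: fluctuations stay bounded.* Put $B=2C_1+1$ and $g_0=\theta/(2B+2)$, and let $g\le g_0$. We claim that
$$B_T:=\max_{t\le T}\|\mathbf N_t-\tfrac tT\mathbf N_T\|_n\le B\qquad(T\le H).$$
Clearly $B_1=0$. If $B_T\le B$, then (7) gives $\|\xi_t\|\le2g(B+1)/\theta\le1$ for all $t\le T+1$. By Step 1, the probe satisfies $\|N_t-\frac t{T+1}N_{T+1}\|\le2C_1$. Lemma 2(a) then gives $B_{T+1}\le2C_1+\varepsilon H\le B$.

From now on fix $m\le T\le H$. We have shown that $\|\xi_t\|\le1$ and $\|R_t\|\le C_1$ for $t\le T$. In proving (6) we may assume that $m$ exceeds a large constant.

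*Step 3: fluctuations at different times are separated.* Let $1\le s<t\le m$ and $d=t-s\le\sqrt m$. Counts are integers, so (7), Lemma 2(a) and Step 1 give
$$\frac\theta{2g}\|\xi_t-\xi_s\|\ge\|\operatorname{dist}(d\,\mathbf N_T/T,\mathbb Z)\|_n\ge\|\operatorname{dist}(d\operatorname{cl}(a),\mathbb Z)\|-\frac{C_1}{\sqrt m}-\varepsilon\ge c. \tag{8}$$
For the last inequality, note that $a$ is centered Gaussian with variance between $\theta^{-2}$ and $b^2\theta^{-2}$. Its density is therefore at least $c$ on $[0,1]$, and $\int_0^1\operatorname{dist}(du,\mathbb Z)^2\,\mathrm du=1/12$.

*Step 4: two drifts in $[0,1]$.* Take two independent probes with drifts $a_1,a_2$ and counts $N^1,N^2$. Let $\mathcal U$ be the event that the outcome of comparing their counts (first ahead, second ahead, or tie) differs at times $m$ and $T$.

Put $E_i=R^i_m+R^i_T$. If both drifts lie in $[0,1]$, then $\mathcal U$ forces $|a_1-a_2|\le2E_i/m$ for some $i$. The other drift is independent of $(a_i,E_i)$ and has bounded density. So this case has probability at most $C/m$.

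*Step 5: a drift outside $[0,1]$.* By (3), $t-N_t$ is almost surely the count for the drive $\theta((1-a)t+1-\xi_t)$, $t\ge1$. Applying this transformation to both probes preserves $\mathcal U$ and (8). It therefore suffices to treat the case where some drift is negative, provided that we allow the $\xi_t$ to have common mean $0$ or $1$.

Put $\lambda=\log m$, $\eta=\lambda/m$ and $k=\lceil\lambda^{1/4}\rceil$. By Gaussian tails and a union bound, outside an event of probability $C/m$, both probes satisfy
$$1+|\xi_s|\le\eta\max\{s,m\}\qquad\text{for all }s\le T.$$
Assume this. By Lemma 1(d), $|N_t/t-\operatorname{cl}(a)|\le\eta$ for $m\le t\le T$. Also, a probe with $a<-\eta$ has negative drive from time $m$ on and no longer fires.

Suppose that $\mathcal U$ holds and some drift is negative. Then both drifts are at most $2\eta$, since otherwise one probe is ahead at both times. Some probe fires after time $m$. At the cost of a factor $2$, say it is the first, so that $|a_1|\le2\eta$. Finally $N^1_m\le N^2_T$, since otherwise the first probe is ahead at both times. So one of the events
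$$\{|a_1|\le2\eta,\ N^1_m<k\},\qquad\{|a_1|\le2\eta\}\cap\{a_2\le2\eta,\ N^2_T\ge k\}$$
occurs.

For the first event, divide the initial times into $k$ blocks of length $\lfloor\sqrt m\rfloor$. By (8) and Fact 3(b), every block contains a time with $\xi_t\ge k+1$, except with probability $km^{-c}\le C/\lambda$. If $|a_1|\le2\eta$, then $S_t\ge\theta k$ at these $k$ times, and (3) forces $N^1_m\ge k$. Given $j$, the event $|a_1|\le2\eta$ has probability at most $4\theta\eta$. The first event thus has probability at most $C\eta/\lambda=C/m$.

For the second event, Lemma 1(b) gives
$$\mathsf P[a\le2\eta,\ N_T\ge k]\le\mathsf P[|a|\le1/\lambda]+\sum_{s=1}^T\mathsf P[\xi_s\ge k+s/\lambda]\le\frac{2\theta}\lambda+C\lambda e^{-(k-1)^2/2}\le\frac C\lambda .$$
By independence, the second event also has probability at most $C/m$. Hence $\mathsf P_2[\mathcal U]\le C/m$, and Lemma 2(b) proves (6).

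*Step 6: conclusion.* We may assume $\tau=\tau(\nu)\ge2$. Let $m=\lfloor\tau/2\rfloor$. Since $\log_2(2/\nu)>2^{\tau-1}$, Theorem 1 gives, for $T\le m$,
$$\pi_T(\nu)\le C\tau^4\,2^{-2^{\tau/2-1}}\le C/\tau.$$
For $m<T\le H$, applying (6) to $x$ and to $y$ gives $\pi_T(\nu)\le\pi_m(\nu)+C/m\le C/\tau$. ∎

### C.4 Proof of Theorem 3

In this proof $c$ denotes absolute constants. Put $\alpha=1/288$ and $\zeta=\theta/(\alpha g)$. The hypothesis gives $\zeta\le g^{-1/2}/(\alpha\sqrt{C_*})$, and we take $C_*$ large.

*Step 1: the wide limit.* Define recursively a centered Gaussian process $(S_t,S'_t)_{t\ge1}$, with spikes $s_t,s'_t$ and counts given by (3). With $X_t=2N_{t-1}-t$ and $X'_t=2N'_{t-1}-t$, its covariances are
$$\mathsf ES_tS_u=\mathsf ES'_tS'_u=tu+g^2\mathsf EX_tX_u,\qquad\mathsf ES_tS'_u=(1-2\nu)tu+g^2\mathsf EX_tX'_u.$$
By induction, its law is invariant under exchanging $S$ and $S'$.

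The covariances of the finite-width probe converge to these in probability. Indeed, suppose this holds up to time $t$. The counts are locally constant off the null sets $\{S_s=\theta k\}$ and $\{S'_s=\theta k\}$, so their law converges. By Lemma 2(a), so do the empirical second moments of the counts. These determine the covariances up to time $t+1$. We now work with the limit process.

*Step 2: positivity.* Let $z_t=\operatorname{sign}S_t$, $\sigma_t=\|S_t\|$ and $\kappa(k,l)=\mathsf Es_ks_l-\mathsf Es_ks'_l$. Define
$$G(t,u):=\mathsf ES_tS_u-\mathsf ES_tS'_u=2\nu tu+g^2\sum_{1\le k<t}\ \sum_{1\le l<u}\kappa(k,l). \tag{9}$$
Since $s_0=-1$ and $s_k\le z_k$, we have $\mathsf EX_t\le-1$.

We claim that $\mathsf ES_tS_u\ge0$ and $G(t,u)\ge0$ for all $t,u$. Assume this up to some time. By Lemma 1(a), Fact 3(d) applies to $X_t,X_u$ up to the next time. Comparing $(S,S)$ with an independent pair gives $\mathsf EX_tX_u\ge\mathsf EX_t\,\mathsf EX_u\ge0$. Comparing it with $(S,S')$ gives $\mathsf EX_tX_u\ge\mathsf EX_tX'_u$. This proves the claim by induction.

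*Step 3: the drive is large.* Clearly $\sigma_t\le\sqrt2gt$ and $\|S_k-S_l\|\le2g|k-l|$. We prove by induction that $\|X_t\|\ge\alpha t$, and hence $\sigma_t\ge\alpha gt$.

Let $\varphi_{kl}\in[0,\pi/2]$ be the angle between $S_k$ and $S_l$. Once the claim holds at time $k$, we have
$$\tfrac2\pi\varphi_{kl}\le\sin\varphi_{kl}\le\frac{2|k-l|}{\alpha k},\qquad\mathsf P[s_k\ne z_k]\le\mathsf P[0\le S_k<\theta k]\le\zeta. \tag{10}$$
For $t\le1/\alpha$ the claim follows from $\mathsf EX_t\le-1$. For larger $t$, Fact 3(c) and (10) give $\mathsf Ez_kz_l\ge1/2$ whenever $k<t$ and $0\le k-l\le\alpha k/4$. All other such correlations are nonnegative. Thus
$$\Big\|\sum_{1\le k<t}z_k\Big\|^2\ge\sum_{1\le k<t}\frac{\alpha k}8\ge\frac{\alpha t^2}{32}=(3\alpha t)^2 .$$
It follows that $\|X_t\|\ge3\alpha t-1-2t\sqrt\zeta\ge\alpha t$.

*Step 4: amplification.* Let $\psi$ be the angle between $S_k$ and $S'_l$. Step 2 gives $\psi\ge\varphi_{kl}$, and
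$$\frac{G(k,l)}{\sigma_k\sigma_l}=\cos\varphi_{kl}-\cos\psi\le\frac{\psi^2-\varphi_{kl}^2}2.$$
By (10), replacing spikes by signs changes $\kappa(k,l)$ by at most $8\zeta$. So Fact 3(c) gives
$$\kappa(k,l)\ge\frac2\pi\Big(\sqrt{\varphi_{kl}^2+\tfrac{2G(k,l)}{\sigma_k\sigma_l}}-\varphi_{kl}\Big)-8\zeta\ \ge-8\zeta. \tag{11}$$
Define
$$\Gamma_t=\frac{G(t,t)}{g^2t^2},\qquad\Sigma_t=\frac1{t^2}\sum_{1\le k,l<t}\kappa(k,l)=\frac{2\,\mathsf E(N_{t-1}-N'_{t-1})^2}{t^2}\le\Gamma_t .$$
We claim that there is an absolute $\delta_*>0$ such that, for $64\zeta\le\delta\le\delta_*$,
$$\Gamma_t\ge\delta\quad\Longrightarrow\quad\Sigma_u\ge4\delta\ \text{ for }2t\le u\le4t. \tag{12}$$

Let $t\le k,l<2t$. By (9) and (11),
$$G(k,l)\ge G(t,t)-32\zeta g^2t^2\ge\delta g^2t^2/2,$$
while $\sigma_k\sigma_l\le8g^2t^2$. By (10) and (11),
$$\kappa(k,l)+8\zeta\ge\frac{c\,\delta}{|k-l|/t+\sqrt\delta}.$$
Each integer difference $0\le l-k\le t/2$ occurs for at least $t/2$ of these pairs. All other pairs have $\kappa+8\zeta\ge0$. Since $u\le4t$,
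$$\Sigma_u\ge c\,\delta\int_0^{1/2}\frac{\mathrm dv}{v+\sqrt\delta}-8\zeta.$$
The integral diverges as $\delta\to0$, which proves (12). We take $C_*$ large enough that $64\zeta\le\delta_*$.

*Step 5: large perturbations.* Let $\nu\in[1/4,1/2]$. The variables $(S_1+S'_1)/2$ and $(S_1-S'_1)/2$ are independent, with variances $1-\nu+g^2$ and $\nu$. Since $g\ge1+\theta$, we get $\kappa(1,1)=2\,\mathsf P[s_1\ne s'_1]\ge c/g$. By (9), $G(2,2)/\sigma_2^2\ge c/g$. By (11),
$$\Gamma_3\ge\Sigma_3\ge cg^{-1/2}-8\zeta\ge64\zeta.$$
Iterating (12) gives a time $t_1=t_1(g,\theta)$ with $\Gamma_{t_1}\ge\delta_*$ for all such $\nu$.

*Step 6: small perturbations.* We now display the dependence on $\nu$. Take inputs at distance $2\lfloor\nu n/2\rfloor$ and a Hamming midpoint between them. Apply the triangle inequality to the three drives of one probe and let $n\to\infty$. Since $\|S_t-S'_t\|^2=2G(t,t)$ in the limit, this gives
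$$\Gamma_t(\nu)\le4\,\Gamma_t(\nu/2).$$
Together with (12), it shows that $\Gamma_t(\nu)\ge\delta_*$ implies $\Gamma_{2t}(\nu/2)\ge\delta_*$.

Write $\nu=2^{-i}\nu_0$ with $\nu_0\in(1/4,1/2]$. Then $\Gamma_{2^it_1}(\nu)\ge\delta_*$. Repeated use of (12) gives $\Sigma_u(\nu)\ge4\delta_*$ for all $u\ge2^{i+1}t_1$, and so for all $u\ge t_1/\nu$.

*Step 7: the label.* For $T\ge t_1/\nu$ we have $\mathsf E(N_T-N'_T)^2\ge2\delta_*T^2$. Using $|N_T-N'_T|\le T$ and symmetry,
$$\sum_{k=1}^T\mathsf P[N_T\ge k>N'_T]=\tfrac12\,\mathsf E|N_T-N'_T|\ge\delta_*T .$$
So for some $k$, both $\{N_T\ge k>N'_T\}$ and $\{N'_T\ge k>N_T\}$ have probability at least $\delta_*$. Two independent probes then strictly reverse their order with probability at least $\delta_*^2$. Step 1 and Lemma 2(b) give the theorem with $c_*=\delta_*^2/2$. ∎

### C.5 Proof of Corollary 1

(a) Take $\nu=\lceil n/k^2\rceil/n$. For $k\ge C$ we have $k\nu\le1/k+k/n\le2/\log k$ and $2\tau(\nu)\le3\log_2\log_2k$. Combine Theorem 2(a) with the left inequality of (2).

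(b) Under independent flips at rate $1/k$, the fraction of flipped bits exceeds $k^{-1/2}$ with probability at most $k^{-1/2}$. By Theorem 2(b),
$$\mathbf{ENS}_{1/k}(f_T)\le C/\tau(k^{-1/2})+k^{-1/2}\le C/\log\log k.$$
The remaining bounds follow from part (a) and (2).

(c) Apply Theorem 3 with $\nu=c_*/(2k)$ and use (2). ∎
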